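\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}

\title{The strong law for running maxima of isotropic Gaussian fields, and its failure in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the running maxima $M_{\mathbf n}=\sup\{X_t: 0<t_a\le n_a,\ a=1,\dots,d\}$ of a homogeneous isotropic Gaussian field with continuous covariance in dimension $d\ge2$. The supremum is taken over the lattice or, if the field has continuous paths, over $\R^d$. We prove that $M_{\mathbf n}-EM_{\mathbf n}$ always converges almost surely as $n_1\vee\dots\vee n_d\to\infty$, and that the limit is zero if and only if the covariance tends to zero. No rate of decay and no further regularity are needed. In dimension one the statement is false: there is a stationary Gaussian sequence with covariance $O(1/\ln\ln\ln n)$ whose centered maxima do not converge to zero almost surely for any centering. The statement remains true for sequences whose covariance has bounded variation, and it can fail when the variation grows arbitrarily slowly.
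\end{abstract}

\section{Introduction}

The running maxima of a random array are called almost surely stable if, after subtraction of suitable constants, they converge to zero with probability one. This is the strong law of large numbers of extreme value theory. The present article asks how much dependence the law tolerates.

Al Hayek, Donhauzer, Giuliano, Olenko and Volodin \cite{ADGOV} studied the quantities
\[
Y_{m,j}=\max_{1\le k\le m,\,1\le n\le j}X_{k,n}-a_{m,j},\qquad m\vee j\to\infty,
\]
for $\varphi$-subgaussian double arrays. Their result on $Y_{m,j}^+$ allows arbitrary dependence, but their result on $Y^-_{m,j}$ requires independence. They proposed four directions for further work: dependent variables, higher dimensions, other observation windows and continuous fields. We treat all four for Gaussian fields.

For a stationary Gaussian sequence with covariance $r$, the earlier results known to us fall into three groups.
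\begin{itemize}
\item[(1)] \emph{Weak dependence.} Pickands \cite{Pi} proved that $M_n-\sqrt{2\ln n}\to0$ a.s.\ under conditions such as $\sum r(n)^2<\infty$. The same holds if $r(n)\ln n=O(1)$, see \cite{MY}. Almost sure results for fields, under assumptions on the decay and the local behaviour of $r$, go back to \cite{QW}.
\item[(2)] \emph{Regular strong dependence.} Mittal and Ylvisaker \cite{MY} obtained strong laws when $r(n)\ln n$ increases to infinity and $r$ satisfies further regularity conditions. Li and Muirhead \cite{LM} recently proved a normal limit in distribution for fields with asymptotically flat covariance.
\item[(3)] \emph{Concentration.} Chatterjee \cite{Ch} and Tanguy \cite{Ta} bounded the fluctuations of the maximum over a single window. Summing such bounds over windows requires a rate of decay of $r$.
\end{itemize}
For sums, ergodicity is enough for the strong law. It is natural to ask whether $r\to0$ is enough for maxima. We show that the answer depends on the dimension.

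The main results are Theorems \ref{T1}--\ref{T3}. They give the following.

- For homogeneous isotropic Gaussian fields in dimension $d\ge2$, on the lattice or with continuous paths, the condition $r\to0$ is necessary and sufficient.

- The convergence holds in the $\lim(\max)$ sense of \cite{ADGOV}, and uniformly over all windows comparable to a coordinate rectangle at the origin.

- In dimension one, $r\to0$ is not sufficient, even if $r(n)=O(1/\ln\ln\ln n)$.

- For sequences, $r\to0$ is sufficient when $r$ has bounded variation, in particular when $r$ is monotone. No unbounded growth of the variation can be allowed.

Since no rate is assumed, the deviation probabilities of individual windows need not be summable. In addition, the number of essentially different rectangles with a given longest side is unbounded. We overcome both difficulties by renormalization. All frequencies above a suitable spectral gap are replaced by independent noise on a coarser lattice. The law of this noise depends on the rectangle in a way that we do not control. However, the maximum for any such law is a supremum over a fixed one-parameter family of noises, and this keeps the number of cases small at every step.

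The decomposition into scales is modelled on Derrida's generalized random energy model \cite{De}. The comparison with equicorrelated variables in Lemma \ref{L3} is a classical device, see \cite{Be,Pi}. The counterexample uses the familiar fact that lacunary frequencies have almost independent phases, see \cite{Ka}.

Section \ref{S2} contains definitions and auxiliary results. The strong law is proved in Section \ref{S3} and the counterexample is constructed in Section \ref{S4}. Particular cases are given in Section \ref{S5}, and open questions in Section \ref{S6}.

We write $G$ for a standard normal variable, $\bar\Phi(x)=P(G>x)$, and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes constants that may depend on $d$ and on the constants $A$ and $K$ introduced below.

\section{Definitions and auxiliary results}\label{S2}

Let $\T$ be $\Z^d$ or $\R^d$. Let $\{X_t,\ t\in\T\}$ be a centered homogeneous Gaussian field with covariance
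\[
r(t)=\int_{\R^d}\cos\langle t,\lambda\rangle\,\mu(d\lambda),
\]
where $\mu$ is a symmetric probability measure. If $\T=\R^d$, we always assume that $X$ has continuous paths. The field is \emph{isotropic} if $\mu$ is invariant under orthogonal transformations. For a bounded set $W$ put $M_W=\sup_{t\in W\cap\T}X_t$.

Split the nonzero frequencies into the bands
\[
\Lambda_0=\{|\lambda|>1\},\qquad \Lambda_l=\{2^{-l}<|\lambda|\le2^{1-l}\},\quad l\ge1 .
\]
We may assume that $X=\xi+\sum_{l\ge0}X^l$ with independent terms. Here $\xi$ is a centered normal variable with variance $\mu(\{0\})$, and $X^l$ has covariance $r_l(t)=\int_{\Lambda_l}\cos\langle t,\lambda\rangle\mu(d\lambda)$. Put
\[
\sigma_l^2=\mu(\Lambda_l),\qquad X^{\ge j}=\sum_{l\ge j}X^l,\qquad \kappa_j^2=\sum_{l<j}\sigma_l^2\le1 .
\]
For $j\ge1$ the fields $X^j$ and $X^{\ge j}$ have bounded spectra and hence smooth paths on $\R^d$.

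\begin{definition}
The field satisfies condition {\rm(H)} if there is $A\ge1$ such that, for all $l\ge0$ and $\rho\in(0,1)$, the set $\{t\in\R^d:|r_l(t)|>\rho\}$ can be covered by at most $A\rho^{-A}$ cubes of side $2^l$.
\end{definition}

Condition (H) says that each band decorrelates on its own scale. It places no restriction on the rate at which the $\sigma_l$ decrease.

\begin{definition}
For $K\ge1$, let $\mathcal W_K$ be the family of sets $W\subset\R^d$ such that
\[
\T\cap\prod_{a=1}^d[x_a,x_a+n_a)\subset W\subset\prod_{a=1}^d[-Kn_a,Kn_a]
\]
for some integers $x_a$ and $n_a\ge1$.
\end{definition}

The rectangles $\prod_a[1,n_a]$ in $\Z^d$ and $\prod_a[0,n_a]$ in $\R^d$ belong to $\mathcal W_1$, whatever the ratios of their sides.

We use the inequalities of Dudley, Borell--TIS and Slepian in their standard forms, see \cite{AT}. The first two give the next lemma.

\begin{lemma}\label{L1}
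Let $U$ be a continuous centered Gaussian field on a cube of side $Na$, $N\ge1$. Suppose that $\|U_t-U_{t'}\|_2\le s\min(1,|t-t'|/a)$. Then, for $x>0$,
\[
P\Big(\sup_{t,t'}|U_t-U_{t'}|>s\big(C\sqrt{\ln 2N}+x\big)\Big)\le e^{-x^2/2}.
\]
\end{lemma}

Let $\mathcal L(\kappa)$ be the class of non-decreasing $\kappa$-Lipschitz functions on $\R$.

\begin{lemma}\label{L2}
{\rm(i)} Let $V$ be a bounded separable centered Gaussian process with variances at most $s^2$. Let $Z_t$ be independent standard normal variables, independent of $V$, and let $\phi\in\mathcal L(\kappa)$. Assume that the index set is finite or that $\phi$ is constant. Then $\sup_t(V_t+\phi(Z_t))$ has the law of $\psi(G)$ for some $\psi\in\mathcal L(\sqrt{s^2+\kappa^2})$.

{\rm(ii)} If $\Var M\le1$ and $P(|M-\alpha|>\varepsilon)\le\varepsilon\le1/2$, then $|EM-\alpha|\le\varepsilon+2\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
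(i) For a finite index set, the supremum $F$ is a $k$-Lipschitz function of a standard normal vector, where $k=\sqrt{s^2+\kappa^2}$. By the Gaussian isoperimetric inequality \cite{Bo}, $P(F\le x)\ge P(G\le z)$ implies $P(F\le x+kv)\ge P(G\le z+v)$ for $v>0$. Hence the quantile of $F$ of order $P(G\le z)$ is a $k$-Lipschitz function of $z$. The general case follows by a monotone limit.

(ii) Let $\mathcal E=\{|M-\alpha|\le\varepsilon\}$. Then $|E[(M-EM)1_{\mathcal E}]|=|E[(M-EM)1_{\mathcal E^c}]|\le\sqrt\varepsilon$. Thus $E[M\mid\mathcal E]$ is within $2\sqrt\varepsilon$ of $EM$ and within $\varepsilon$ of $\alpha$.
\end{proof}

Part (i) shows in particular that $\Var M_W\le1$.

In the next two lemmas, $I_q$, $q\in\mathcal Q$, are finitely many disjoint index sets, called blocks. On their union, $V$ is a bounded separable centered Gaussian process. The bounded process $\zeta$ is independent of $V$ and has independent restrictions to different blocks. Put
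\[
\Psi_q=\sup_{t\in I_q}(V_t+\zeta_t).
\]
Two blocks are \emph{linked} if $\Cov(V_s,V_t)>\rho$ for some $s$ in one and $t$ in the other, where $\rho>0$ is fixed. We assume that each block is linked to fewer than $\Delta$ other blocks, $\Delta\in\mathbb N$.

\begin{lemma}\label{L3}
For all real $x_q$ and $\eta>0$,
\[
P(\Psi_q\le x_q-2\eta\ \text{for all }q)\le\exp\Big(-\frac1\Delta\sum_qP(\Psi_q>x_q)\Big)+(|\mathcal Q|+1)e^{-\eta^2/(2\rho)} .
\]
\end{lemma}

\begin{proof}
Colour the blocks with $\Delta$ colours so that linked blocks have different colours. Keep only the colour class $\mathcal Q'$ with the largest sum of the probabilities $P(\Psi_q>x_q)$.

Let $V^*$ have the same law as $V$ on each block, with independent blocks. Let $G$ and $G_q$ be further independent standard normal variables. For $t\in I_q$, $q\in\mathcal Q'$, compare $V_t+\sqrt\rho\,G_q$ with $V_t^*+\sqrt\rho\,G$. The variances are equal, and the covariances of the first process are not larger than those of the second. Slepian's inequality, applied conditionally on $\zeta$, gives
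\[
P(\Psi_q+\sqrt\rho\,G_q\le x_q-\eta,\ q\in\mathcal Q')\le\prod_{q\in\mathcal Q'}P(\Psi_q\le x_q)+P(\sqrt\rho\,G<-\eta).
\]
It remains to add the probability that $\sqrt\rho\,G_q>\eta$ for some $q$, and to use $1-p\le e^{-p}$.
\end{proof}

\begin{lemma}\label{L4}
Suppose that every $\Psi_q$ has the law of $\psi(G)$, where $\psi\in\mathcal L(1)$. Let $y_q$ be real numbers. Let $u\ge1$, $0<\eta\le1$ and $h$ satisfy $\eta h\ge2u+\ln\Delta$. Assume one of the following:

{\rm(a)} all $y_q=0$ and $|\mathcal Q|\,\bar\Phi(h+1)\ge1$;

{\rm(b)} $\psi(h+1)-\psi(-h)\le\eta$.

\noindent Then there is a number $x_0$, depending only on $(y_q)$, $\psi$ and $u$, such that
\[
P\Big(\max_q(y_q+\Psi_q)\notin[x_0-3\eta,x_0]\Big)\le2e^{-u}+(|\mathcal Q|+1)e^{-\eta^2/(2\rho)} .
\]
If $V$ has independent restrictions to unlinked blocks, the last term can be omitted.
\end{lemma}

\begin{proof}
Put $\Sigma(x)=\sum_qP(y_q+\psi(G)>x)$ and $x_0=\inf\{x:\Sigma(x)\le e^{-u}\}$. By the union bound, the maximum exceeds $x_0$ with probability at most $e^{-u}$.

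Let $z_q=\inf\{z:y_q+\psi(z)\ge x_0\}\in[-\infty,\infty]$. Then $\sum_q\bar\Phi(z_q)=\Sigma(x_0-)\ge e^{-u}$. Put $z_q'=z_q\vee(h+1)$.

Suppose first that $\sum_q\bar\Phi(z_q')\ge e^{-u}$. Since $\psi\in\mathcal L(1)$, we have $y_q+\psi(z)>x_0-\eta$ for $z>z_q'-\eta$. The normal hazard rate at $z$ is at least $z$, so $\bar\Phi(z_q'-\eta)\ge e^{\eta h}\bar\Phi(z_q')$. Therefore
\[
\Sigma(x_0-\eta)\ge e^{\eta h-u}\ge\Delta e^u ,
\]
and Lemma \ref{L3} with $x_q=x_0-\eta-y_q$ gives the claim.

Under (a) this case always occurs, because the $z_q$ are equal. Otherwise (b) holds and $z_q<h+1$ for some $q$. Then $y_q+\psi(-h)\ge x_0-\eta$. Hence $y_q+\Psi_q\ge x_0-\eta$ outside an event of probability $\bar\Phi(h)\le e^{-u}$.

For the last assertion, keep the set of links fixed and let $\rho\to0$.
\end{proof}

\section{On almost sure convergence of running maxima of Gaussian fields}\label{S3}

\begin{theorem}\label{T1}
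Let $d\ge1$. Let $X$ satisfy {\rm(H)} and, if $\T=\R^d$, have continuous paths. Then for every $K\ge1$,
\[
\lim_{n\to\infty}\ \sup_{W\in\mathcal W_K,\ \diam W\ge n}|M_W-EM_W-\xi|=0\quad\text{a.s.}
\]
\end{theorem}

Subtracting $\xi$, we may assume that $X=X^{\ge0}$ has variance at most one. We first treat dyadic boxes. For an integer $K$, let $\mathcal R_k$ be the set of boxes
\[
R=\prod_{a=1}^d[z_a2^{c_a},(z_a+1)2^{c_a}),\qquad c_a,z_a\in\Z,\quad c_a\ge0,\quad\max_ac_a=k,\quad-K\le z_a<K .
\]
Let $Z_t$, $t\in\Z^d$, be independent standard normal variables, independent of $X$. Primes on random variables refer to an independent copy $(X',Z')$ of $(X,Z)$.

Fix $k$. Below, $L$ is a power of two with $L_0\le L\le k$, where $L_0$ is a large constant depending only on $d$, $A$ and $K$. Put $B=\lceil L^{1/3}\rceil$. Since $\sum\sigma_l^2\le1$, we can choose an integer $i=i_L$ such that
\begin{equation}\label{gap}
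k-L<i-B,\qquad i+B\le k-L/2,\qquad\sum_{i-B\le l<i+B}\sigma_l^2\le5B/L .
\end{equation}
Put $j_L=i_L+2\log_2L\le i_L+B$. For $R\in\mathcal R_k$ with all sides at least $2^{i_L}$, and $\phi\in\mathcal L(\kappa_{j_L})$, define
\[
N_L(R,\phi)=\max_{t\in R\cap2^{i_L}\Z^d}\big(X^{\ge j_L}_t+\phi(Z_t)\big),\qquad\Omega_L=\sup_{R,\phi}|N_L(R,\phi)-N_L'(R,\phi)| .
\]
Let $L^*$ be the largest power of two not exceeding $k$. At the level $2L^*$ we use the original field: we set $i_{2L^*}=j_{2L^*}=0$, $\phi=0$, $N_{2L^*}(R,0)=M_R$ and
\[
\Omega_{2L^*}=\max_{R\in\mathcal R_k}|M_R-M_R'| .
\]
In all cases $k-2L\le i_{2L}\le j_{2L}\le k-L<i_L-B$.

\begin{lemma}\label{L5}
For $L_0\le L\le L^*$ we have $P(\Omega_{2L}>\Omega_L+9L^{-1/100})\le\exp(-L^{1/60})$.
\end{lemma}

\begin{proof}
Write $i=i_L$, $j=j_L$, and put
\[
\eta=L^{-1/100},\qquad u=L^{1/50},\qquad h=L^{1/25},\qquad\rho=L^{-3}.
\]
Steps 1--4 concern one fixed pair $(R,\phi)$ admissible at the level $2L$.

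\emph{Step 1: blocks.} Let $\widehat R\in\mathcal R_k$ be the union of the dyadic cubes of side $2^i$ that meet $R$. Their lower corners form the set $\mathcal Q=\widehat R\cap2^i\Z^d$, and $|\mathcal Q|\le2^{dL}$. These cubes cut the index set of $N_{2L}(R,\phi)$ into blocks $I_q$, which are translates of one another. Put
\[
V=\sum_{j_{2L}\le l<j}X^l,\qquad\Psi_q=\sup_{t\in I_q}\big(V_t+\phi(Z_t)\big).
\]
Since $\Var V_0+\kappa_{j_{2L}}^2=\kappa_j^2$, Lemma \ref{L2} shows that every $\Psi_q$ has the law of $\psi(G)$ for one function $\psi\in\mathcal L(\kappa_j)$. Thus $(\widehat R,\psi)$ is admissible at the level $L$.

We have $\|X^{\ge j}_t-X^{\ge j}_{t'}\|_2\le2^{1-j}|t-t'|$ and $2^{i-j}=L^{-2}$. By Lemma \ref{L1} with $x=L$, the oscillation of $X^{\ge j}$ on each of the cubes is at most $C/L\le\eta$, outside an event of probability $2^{dL}e^{-L^2/2}$. Off this event,
\begin{equation}\label{osc}
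\Big|N_{2L}(R,\phi)-\max_{q\in\mathcal Q}\big(X_q^{\ge j}+\Psi_q\big)\Big|\le\eta .
\end{equation}

\emph{Step 2: links.} The field $V$ consists of at most $2L$ bands. If its covariance at $t$ exceeds $\rho$, then $|r_l(t)|>\rho/(2L)$ for one of them. By (H), such points $t$ lie in at most $L^C$ cubes of side $2^j=L^22^i$. Hence we can take $\ln\Delta\le C\ln L$ for the blocks $I_q$.

The same bound holds for the field $V^{(1)}=\sum_{j_{2L}\le l<i-B}X^l$ and for the sub-blocks cut out by the dyadic cubes of side $2^{i-B}$.

\emph{Step 3: $\psi$ is almost constant on $[-h,h+1]$.} Fix a block $I_q$. It consists of sub-blocks that are translates of one another. Their number is at most $2^{dB}$. It is at least $2^B$, because $R$ has a side $2^k\ge2^i$. Apply Lemma \ref{L4}(a) to $V^{(1)}+\phi(Z)$ on these sub-blocks, with the parameters
\[
h_1=\sqrt B,\qquad\eta_1=L^{-1/12},\qquad u_1=L^{1/12}/3 .
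\]
For large $L$ we have $2^B\bar\Phi(h_1+1)\ge1$ and $\eta_1h_1\ge2u_1+C\ln L$, so the lemma applies.

By \eqref{gap}, the field $V-V^{(1)}$ has variance at most $CL^{-2/3}$, and its spectrum lies in $\{|\lambda|\le2^{1-i+B}\}$. Use Lemma \ref{L1} with $N=2^B$ and $x=\sqrt B$, and a normal tail bound at one point. This gives $\sup_{I_q}|V-V^{(1)}|\le CL^{-1/6}\le\eta_1$ outside an event of probability $3e^{-B/2}$.

Consequently, $\Psi_q$ lies in a fixed interval of length $5\eta_1$ with probability at least $1-3e^{-u_1}$. Since $2/25<1/12$, we have $\bar\Phi(h+1)>3e^{-u_1}$ for large $L$. Therefore both $\psi(h+1)$ and $\psi(-h)$ lie in this interval, and
\[
\psi(h+1)-\psi(-h)\le5\eta_1\le\eta .
\]

\emph{Step 4: replacement by independent noise.} Condition on $X^{\ge j}$, which is independent of $(V,Z)$, and put $y_q=X_q^{\ge j}$. We have $\eta h=L^{3/100}\ge2u+C\ln L$. So Lemma \ref{L4}(b) applies to $\max_q(y_q+\Psi_q)$. It also applies to
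\[
N_L(\widehat R,\psi)=\max_q\big(y_q+\psi(Z_q)\big),
\]
with one-point blocks and zero Gaussian part. The number $x_0$ is the same in both cases. Together with \eqref{osc}, this gives
\begin{equation}\label{one}
P\big(|N_{2L}(R,\phi)-N_L(\widehat R,\psi)|>4\eta\big)\le5e^{-u}.
\end{equation}
The pair $(\widehat R,\psi)$ is non-random, so \eqref{one} also holds for the primed variables. Hence
\begin{equation}\label{two}
P\big(|N_{2L}(R,\phi)-N_{2L}'(R,\phi)|>\Omega_L+8\eta\big)\le10e^{-u}.
\end{equation}

\emph{Step 5: all pairs $(R,\phi)$.} There are at most $CL^d$ admissible boxes. If $L=L^*$, a union bound in \eqref{two} completes the proof.

Otherwise put $\kappa=\kappa_{j_{2L}}$ and $\phi_a(z)=-\kappa(a-z)^+$. Every $\phi\in\mathcal L(\kappa)$ satisfies
\[
\phi(z)=\max_a\big(\phi(a)+\phi_a(z)\big),
\]
with the maximum attained at $a=z$. The admissible boxes contain at most $C4^{dL}$ grid points in total. So, outside an event of probability $C4^{dL}e^{-L^2/2}$, all the relevant $Z_t$ and $Z_t'$ lie in $[-L,L]$. Then, simultaneously for all $R$ and $\phi$,
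\[
N_{2L}(R,\phi)=\max_{|a|\le L}\big(\phi(a)+N_{2L}(R,\phi_a)\big),
\]
and similarly for $N'_{2L}$. The quantity $N_{2L}(R,\phi_a)$ is $1$-Lipschitz in $a$. It follows that
\[
\Omega_{2L}\le\frac2L+\max_R\ \max_{a\in L^{-1}\Z,\ |a|\le L}|N_{2L}(R,\phi_a)-N_{2L}'(R,\phi_a)| .
\]
A union bound in \eqref{two} over these $CL^{d+2}$ pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{The lowest frequencies.} Put $H_k=\sup\{|X_t^{\ge k}|:t\in[-K2^k,K2^k]^d\}$. We claim that $H_k\to0$ a.s.

First, $X_0^{\ge k}\to0$ a.s., because it is the tail of a convergent series of independent normal variables. Next,
\[
\|X_t^{\ge k}-X_{t'}^{\ge k}\|_2\le\beta_k2^{-k}|t-t'|,\qquad\beta_k^2=4\sum_{l\ge k}4^{k-l}\sigma_l^2,\qquad\sum_k\beta_k^2<\infty .
\]
By Lemma \ref{L1}, the oscillation of $X^{\ge k}$ on the cube has second moment at most $C\beta_k^2$. These moments are summable, which proves the claim.

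\emph{The level at which to stop.} Let $L_k$ be the largest power of two $L\le k$ with
\[
\sum_{k-L\le l<k}\sigma_l^2\le L^{-3};
\]
the value $L=1$ always qualifies. If $L_k=L$, then either $k<2L$ or $\sum_{k-2L\le l<k}\sigma_l^2>(2L)^{-3}$. Each $\sigma_l^2$ enters at most $2L$ of the latter sums. So $L_k=L$ for at most $2L+(2L)^4$ values of $k$. Therefore
\begin{equation}\label{sum}
L_k\to\infty\qquad\text{and}\qquad\sum_k\exp(-L_k^{1/60})<\infty .
\end{equation}

Let $L=L_k\ge L_0$. The field $X^{\ge j_L}-X^{\ge k}$ has variance at most $L^{-3}$, and $\Omega_L$ involves at most $C2^{dL}$ grid points. So this field and its copy are bounded by $L^{-1/2}$ at all these points, outside an event of probability $C2^{dL}e^{-L^2/2}$.

Each admissible box contains at least $2^{L/2}$ grid points. Apply Lemma \ref{L4}(a) to one-point blocks, with $\eta,u,h$ as in Lemma \ref{L5}. It shows that the maxima of $Z$ and $Z'$ over these points differ by at most $3\eta$, outside an event of probability $4e^{-u}$. The same then holds for the maxima of $\phi(Z)$ and $\phi(Z')$, simultaneously for all $\phi\in\mathcal L(1)$. A union bound over the boxes gives
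\[
P\big(\Omega_L>H_k+H_k'+5L^{-1/100}\big)\le\exp(-L^{1/60}).
\]

\emph{Iteration.} Apply Lemma \ref{L5} for $L=L_k,2L_k,\dots,L^*$ and add the errors. We obtain
\[
P\Big(\max_{R\in\mathcal R_k}|M_R-M_R'|>H_k+H_k'+CL_k^{-1/100}\Big)\le C\exp(-L_k^{1/60}).
\]
By \eqref{sum} and the Borel--Cantelli lemma, $\max_{R\in\mathcal R_k}|M_R-M_R'|\to0$ a.s. By Fubini's theorem we can fix a realization of $X'$ for which this holds almost surely in $X$. Thus $\max_R|M_R-\alpha_R|\to0$ a.s.\ for some constants $\alpha_R$. Lemma \ref{L2}(ii) allows us to replace $\alpha_R$ by $EM_R$. Hence, for every integer $K$,
\begin{equation}\label{dyadic}
\max_{R\in\mathcal R_k}|M_R-EM_R|\to0\quad\text{a.s.}
\end{equation}

\emph{General windows.} Let $W\in\mathcal W_K$. Then $W$ contains $R\cap\T$ for a dyadic box $R$ with sides $2^{c_a}>n_a/4$. Moreover, $W$ is covered by dyadic translates of $R$ that belong to $\mathcal R_k$, with $K$ replaced by $\lceil4K\rceil+1$. Here $k\to\infty$ as $\diam W\to\infty$.

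All these translates have the same expected maximum. So \eqref{dyadic} gives $M_W-EM_R\to0$ a.s., uniformly in $W$. Finally, $EM_W-EM_R\to0$ uniformly, by Lemma \ref{L2}(ii).
\end{proof}

We can now settle the isotropic case.

\begin{theorem}\label{T2}
Let $d\ge2$. Let $X$ be a centered homogeneous isotropic Gaussian field with unit variance and continuous covariance, observed on $\Z^d$ or, if it has continuous paths, on $\R^d$. Then the conclusion of Theorem {\rm\ref{T1}} holds, and $\Var\xi=\lim_{|t|\to\infty}r(t)$.

In particular, let $M_{\mathbf n}$ be the maximum over $\prod_a(0,n_a]$, $\mathbf n\in\mathbb N^d$. Constants $a_{\mathbf n}$ with
\[
M_{\mathbf n}-a_{\mathbf n}\to0\quad\text{a.s.\ as }n_1\vee\dots\vee n_d\to\infty
\]
exist if and only if $r(t)\to0$. In that case one can take $a_{\mathbf n}=EM_{\mathbf n}$.
\end{theorem}

\begin{proof}
The Fourier transform of the uniform distribution on the unit sphere of $\R^d$, $d\ge2$, is bounded in absolute value by $C|t|^{-1/2}$; see the Bessel representation in \cite{Ya}. The measure $\mu$ is a mixture of uniform distributions on spheres. Hence $r(t)\to\mu(\{0\})$, and
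\[
|r_l(t)|\le C(2^{-l}|t|)^{-1/2},\qquad l\ge0 .
\]
Thus $\{|r_l|>\rho\}$ lies in a ball of radius $C2^l\rho^{-2}$, and (H) holds. Theorem \ref{T1} gives $M_{\mathbf n}-EM_{\mathbf n}\to\xi$ a.s. If $\xi$ is non-degenerate, no constants can make the limit zero.
\end{proof}

\section{On the failure of the strong law in dimension one}\label{S4}

For $d=1$ every stationary process is isotropic, and Theorem \ref{T2} breaks down. In this section $\T$ is $\Z$ or $\R$, and $M_n=M_{(0,n]}$.

\begin{theorem}\label{T3}
{\rm(a)} There is a centered stationary Gaussian process on $\T$ with unit variance, and with continuous paths if $\T=\R$, such that $r(t)=O(1/\ln\ln\ln t)$ and, almost surely,
\[
\limsup_{n\to\infty}(M_n-EM_n)\ge\tfrac25,\qquad\liminf_{n\to\infty}(M_n-EM_n)\le-\tfrac25 .
\]

{\rm(b)} Let $\ell:(0,\infty)\to[1,\infty)$ tend to infinity at infinity. There is a centered stationary Gaussian process on $\T$ with unit variance, continuous paths if $\T=\R$, and a spectral density $f$, such that
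\[
\sum_{0\le t<n}|r(t+1)-r(t)|\le\ell(n),\qquad f(\lambda)\le\frac{\ell(1/|\lambda|)}{|\lambda|},
\]
and the above upper and lower limits are almost surely $+\infty$ and $-\infty$.

In both cases there are no constants $a_n$ with $M_n-a_n\to0$ a.s.
\end{theorem}

The process is a sum of components whose spectral peaks split repeatedly as the window grows. Each splitting gives the maximum a new, almost independent fluctuation, without using any new variance.

Fix a large integer $D$. Take a rooted tree of depth $D$ in which every internal vertex has $B=D^2$ children. It has $N=B^D$ leaves. Attach to the leaves $l$ independent complex variables $g_l$ with independent standard normal real and imaginary parts. Write $v\preceq l$ if $v$ is $l$ or an ancestor of $l$. For $1\le m\le D$ put
\[
S_m=N^{-1/2}\sum_{v\text{ at level }m}\Big|\sum_{l\succeq v}g_l\Big| .
\]

\begin{lemma}\label{L6}
We have $\Var S_m=2-\pi/2$. With probability tending to one as $D\to\infty$, both $\max_m(S_m-ES_m)$ and $\max_m(ES_m-S_m)$ are at least $\frac12\sqrt{\ln D}$.
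\end{lemma}

\begin{proof}
Let $G_v$ be the sum $\sum_{l\succeq v}g_l$ divided by the square root of the number of its terms. Then $S_m=B^{-m/2}\sum_v|G_v|$, and the $G_v$ at one level are independent. This gives the variance.

The family $(G_v)$ can be generated from the root by the rule
\[
G_w=B^{-1/2}G_v+\chi_w-B^{-1}\sum_{w'}\chi_{w'},
\]
where $w$ and $w'$ run over the children of $v$, and the $\chi_w$ are independent copies of $g_l$. The sums $\widetilde S_m=B^{-m/2}\sum_{w\text{ at level }m}|\chi_w|$ are independent, and $E\widetilde S_m=ES_m$.

The modulus is an even function, so its Hermite expansion gives $\Cov(|G_w|,|\chi_{w'}|)\ge0$. Therefore
\[
E(S_m-\widetilde S_m)^2\le E|G_w-\chi_w|^2=4/B,
\]
and $\max_m|S_m-\widetilde S_m|\le1$ with probability at least $1-4/D$.

Each $\widetilde S_m$ has at least $D^2$ terms, and $0.6^2<2-\pi/2$. By the Berry--Esseen theorem, for large $D$ each of the events $\pm(\widetilde S_m-ES_m)>0.6\sqrt{\ln D}$ has probability at least $D^{-1/2}-C/D$. Independence over the $D$ levels completes the proof.
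\end{proof}

Number the non-root vertices $1,\dots,P$, level by level, and let $P_m$ be the last number at level $m$. Note that $P\le2N$. Put $Q=N^2$ and
\[
\lambda_l=2\pi\sum_{v\preceq l}Q^{-v},
\]
where the root is excluded from the sum.

Fix a smooth covariance function $\gamma$ supported in $[-1,1]$, with $\gamma(0)=1$. Let $g_l(\cdot)$ be independent complex processes whose real and imaginary parts are independent stationary Gaussian processes with covariance $\gamma$. Take $g_l=g_l(0)$ in the definition of $S_m$. Define
\[
U(s)=N^{-1/2}\sum_l\operatorname{Re}\big(g_l(s/Q^{P+1})\,e^{\mathrm i\lambda_ls}\big).
\]
This is a stationary Gaussian process with covariance
\[
R_D(s)=\gamma(s/Q^{P+1})\,N^{-1}\sum_l\cos\lambda_ls .
\]
The function $R_D$ is smooth and vanishes for $|s|\ge Q^{P+1}$, and $|R_D''(0)|\le C$.

\begin{lemma}\label{L7}
There are random variables $\varepsilon_D\ge0$ with $E\varepsilon_D\to0$ such that, for every $m\le D$:

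{\rm(i)} $U\le S_m+\varepsilon_D$ on $[0,Q^{P_m}]$;

{\rm(ii)} $U\ge S_m-\varepsilon_D$ on $[s,s+1]$ for some integer $s\in[0,Q^{P_m})$.
\end{lemma}

\begin{proof}
Put
\[
\varepsilon_D=\frac{CD}{Q\sqrt N}\sum_l\sup_{[0,1]}\big(|g_l|+|\dot g_l|\big)
\]
with a sufficiently large $C$. Then $E\varepsilon_D\le CD\sqrt N/Q\to0$.

Let $0\le s\le Q^{P_m}$. The argument of $g_l$ is then at most $1/Q$, and the vertices below level $m$ contribute at most $4\pi/Q$ to $\lambda_ls$. The rest of $\lambda_ls$ depends only on the ancestor of $l$ at level $m$. This proves (i).

By choosing the digits of an integer $s<Q^{P_m}$ in base $Q$, we can prescribe all the numbers $sQ^{-v}\bmod1$, $v\le P_m$, to within $1/Q$. Prescribe the phase zero for the vertices at levels $1,\dots,m-1$, and the phase $-\arg\sum_{l\succeq v}g_l$ for each $v$ at level $m$. Since $\lambda_l\le4\pi/Q$, the total phase error on $[s,s+1]$ is at most $CD/Q$. This proves (ii).
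\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $U_k$, $k\ge1$, be independent processes as above, with $D_k=2^{2^k}$ in case (a) and $D_k=2^{4^k}$ in case (b). Add the index $k$ to their parameters. Choose integers $J_k\ge\exp(N_k^3)$, and put
\[
T_0=1,\qquad\tau_k=J_kT_{k-1},\qquad T_k=\tau_kQ_k^{P_k+1},\qquad X_t=\sum_{k\ge1}2^{-k/2}U_k(t/\tau_k).
\]
The process $X$ has unit variance and $E(X_t-X_s)^2\le C|t-s|^2$, so it has continuous paths on $\R$. Its $k$th component has covariance zero beyond $T_k$.

Fix $k\ge2$. We drop the index $k$ from $N,Q,P,P_m,S_m$ and consider the times $n_{k,m}=\tau_kQ^{P_m}\le T_k$, $1\le m\le D_k$.

Let $V$ be the sum of the components with index less than $k$. Each interval $(s\tau_k,(s+1)\tau_k]$, $s\in\Z$, consists of $J_k$ blocks of length $T_{k-1}$, and $V$ is independent on non-adjacent blocks. Apply Lemma \ref{L4}(a) with
\[
\Delta=3,\qquad h=N^{3/2},\qquad\eta=N^{-1/4},\qquad u=N^{5/4}/3 .
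\]
It shows that the supremum of $V$ over such an interval is within $3\eta$ of a constant $x_k$, outside an event of probability $2e^{-u}$. We need only $Q^P\le e^{4N\ln N}$ intervals. So with probability tending to one this holds for all of them.

The sum of the components with index greater than $k$ has variance $2^{-k}$. Its increments have $L^2$ norm at most $C2^{-k/2}|t-s|/T_k$. By Lemma \ref{L1}, its supremum norm on $[0,T_k]$ tends to zero in probability.

Combining these two facts with Lemma \ref{L7}, we get
\[
\max_{m\le D_k}\big|M_{n_{k,m}}-x_k-2^{-k/2}S_m\big|\to0\quad\text{in probability.}
\]
Since $\Var S_m$ is bounded, Lemma \ref{L2}(ii) gives $EM_{n_{k,m}}-x_k-2^{-k/2}ES_m\to0$, uniformly in $m$. By Lemma \ref{L6}, with probability tending to one,
\[
\max_{m\le D_k}\pm\big(M_{n_{k,m}}-EM_{n_{k,m}}\big)\ge\tfrac12\sqrt{2^{-k}\ln D_k}-o(1)
\]
for both signs. Events whose probabilities tend to one occur infinitely often almost surely. The main term on the right equals $\frac12\sqrt{\ln2}>\frac25$ in case (a), and tends to infinity in case (b). This proves the assertions on the upper and lower limits.

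In case (a), take $J_k=\lceil\exp(N_k^3)\rceil$. Then $\ln T_k\le CN_k^3$, and hence $\ln\ln\ln T_k\le C2^k$ for large $k$. For $T_{k-1}\le t<T_k$ we obtain
\[
|r(t)|\le2^{1-k}\le C/\ln\ln\ln t .
\]

In case (b), note that $R_{D_k}$ is smooth, has compact support and does not depend on $\tau_k$. So there is a constant $C_k$, independent of $\tau_k$, with the following two properties. The variation of $R_{D_k}(\cdot/\tau_k)$ on $[0,x]$ is at most $C_k\min(1,x/\tau_k)$. The spectral density $f_k$ of $U_k(\cdot/\tau_k)$, on $\R$ or on $[-\pi,\pi]$, satisfies
\[
|\lambda|f_k(\lambda)\le\frac{C_k\tau_k|\lambda|}{(1+\tau_k|\lambda|)^2}\le C_k\min\Big(1,\frac1{\tau_k|\lambda|}\Big).
\]
Choose $J_k$ so large that $C_k\min(1,x/\tau_k)\le\ell(x)$ for all $x>0$. Summing with the weights $2^{-k}$ gives the two required bounds.

Finally, if $M_n-a_n\to0$ a.s., then $a_n-EM_n\to0$ by Lemma \ref{L2}(ii). This contradicts what has just been proved.
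\end{proof}

\begin{remark}
Place independent copies of the sequence from (a) on the parallel lines of $\Z^d$. This gives a homogeneous array with $r\to0$ for which the $\lim(\max)$ strong law fails. So isotropy cannot simply be dropped from Theorem \ref{T2}.
\end{remark}

\section{Theoretical examples}\label{S5}

The first result covers anisotropic arrays.

\begin{corollary}\label{C1}
Let $X$ be a centered homogeneous Gaussian array on $\Z^d$, $d\ge1$, with unit variance and a spectral density $f$ on $[-\pi,\pi]^d$. Suppose that
\[
\sup_{\varepsilon>0}\ \varepsilon^d\int_{|\lambda|>\varepsilon}f(\lambda)^2\,d\lambda<\infty .
\]
Then $M_{\mathbf n}-EM_{\mathbf n}\to0$ a.s.\ as $n_1\vee\dots\vee n_d\to\infty$. This holds in particular if $\sum_tr(t)^2<\infty$, or if $|\lambda|^df(\lambda)$ is bounded.
\end{corollary}

\begin{proof}
The spectrum of $r_l$ lies in a ball of radius $C2^{-l}$. So $r_l=r_l*w_l$, where $w_l=2^{-ld}w(2^{-l}\cdot)$ for a fixed Schwartz function $w$. Hence $r_l^2\le C\,r_l^2*|w_l|$. Summing over the dyadic cubes $I$ of side $2^l$, and using Plancherel's theorem,
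\[
\sum_I\sup_Ir_l^2\le C2^{-ld}\int_{\R^d}r_l^2\le C2^{-ld}\int_{\Lambda_l}f^2 .
\]
The right side is bounded uniformly in $l$. So $|r_l|$ exceeds $\rho$ on $O(\rho^{-2})$ of the cubes, and (H) holds.
\end{proof}

\begin{corollary}\label{C2}
Let a centered stationary Gaussian sequence with unit variance satisfy $\sum_n|r(n+1)-r(n)|<\infty$; for instance, let $r$ be eventually monotone. Then $M_n-EM_n$ converges a.s., and the limit is zero if and only if $r(n)\to0$.
\end{corollary}

\begin{proof}
The measure $(1-e^{\mathrm i\lambda})\mu(d\lambda)$ on $[-\pi,\pi]$ has summable Fourier coefficients, and hence a bounded density. So $\mu$ consists of an atom at zero, of mass $\lim r(n)$, and a density $f$ with $|\lambda|f(\lambda)$ bounded. The proof of Corollary \ref{C1} gives (H), and Theorem \ref{T1} applies.
\end{proof}

By Theorem \ref{T3}(b), for $d=1$ neither the bound on $|\lambda|f(\lambda)$ nor the bound on the variation can be relaxed by any factor that tends to infinity.

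\begin{example}
Theorem \ref{T2} applies to every continuous isotropic covariance on $\R^d$, $d\geq 2$, that tends to zero. Such a covariance may oscillate, may have a singular spectrum, and may decay more slowly than any prescribed function. The windows may be the dilates of any bounded set with non-empty interior. They may also be all centered ellipsoids with axes along the coordinate directions and semi-axes at least $\sqrt d$.
\end{example}

\begin{example}
Let $X$ be as in Theorem \ref{T2} with $r\to0$, and let $F$ be non-decreasing and uniformly continuous. Then
\[
\sup_{t\in W\cap\T}F(X_t)-F(EM_W)\to0\quad\text{a.s.},
\]
uniformly over $W\in\mathcal W_K$ as $\diam W\to\infty$.

The reflected Weibull law with parameters $\theta$ and $b$, the principal $\varphi$-subgaussian example of \cite{ADGOV}, corresponds to the odd function given by $F(x)=b\,(-\ln2\bar\Phi(x))^{1/\theta}$ for $x\ge0$. Its derivative is of order $x^{2/\theta-1}$ at infinity, so $F$ is uniformly continuous for $\theta\ge2$. For such $\theta$ we obtain the strong law for reflected Weibull arrays with arbitrarily slowly decaying dependence.
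\end{example}

\section{Conclusions and future studies}\label{S6}

For homogeneous isotropic Gaussian fields in dimension at least two, on the lattice or with continuous paths, the running maxima are almost surely stable exactly when the covariance vanishes at infinity. For sequences the same holds if the covariance has bounded variation, and it is false in general.

The following questions are not settled here:

- the exact rate of decay of $r$ that guarantees the strong law for all stationary Gaussian sequences (Theorem \ref{T3} shows that $O(1/\ln\ln\ln n)$ is not enough, and we do not know whether $o(1/\ln\ln\ln n)$ is),

- the analogue of Theorem \ref{T2} for anisotropic covariances that are monotone in each coordinate,

- the analogue for $\varphi$-subgaussian fields that are not monotone functions of Gaussian ones.

\end{document}
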